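# Lossless Witnesses for the k-Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-distance to $n$ points in $\mathbb R^d$ is a power distance with one site for every cell of the order-$k$ Voronoi diagram, and for this reason it is usually approximated. We show that, for random input in fixed dimension, far fewer sites carry its topology exactly. If the points are independent, with arbitrary densities bounded by $\phi$ on the unit cube, and $k\ge 2d$, the expected number of critical points is $O(\phi nk^{d/2-1})$. A subdivision algorithm selects that many barycenters, up to a logarithmic factor, so that their union of balls is a deformation retract of the true sublevel set at every level. For samples from a compactly supported measure convolved with a Gaussian, with a Morse density and $k/n$ small enough, $O((n/k)^2\log^{d+1}n)$ barycenters suffice in expectation; here the constant depends on the distribution. We prove lower bounds for both models, and give non-random inputs that need $\Omega(nk^{d-1})$ balls.

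## 1 Introduction

**Motivation and prior work.** The distance to a measure of Chazal, Cohen-Steiner and Mérigot [1] makes topological inference robust to outliers. For a cloud $P$ of $n$ points it becomes the k-distance $d_{P,k}$, the root mean square distance to the $k$ nearest neighbors. Its sublevel sets are unions of balls, one for each cell of the order-$k$ Voronoi diagram. This diagram is large even for random input: for a Poisson process it has on the order of $k^{d-1}$ vertices per point [7].

Guibas, Mérigot and Morozov [2] asked whether a small subset of these balls can replace all of them. They kept the $n$ balls whose cells are witnessed by an input point, and lost a constant factor. Later work improved the factor [3], prescribed the number of sites [4], and gave $(1+\varepsilon)$-approximate query structures [5]. Mérigot [6] proved lower bounds for uniform approximation in high dimension. These methods approximate the values of the function, and the error carries over to the persistence diagram.

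The topology of the sublevel sets, however, changes only at critical points. These have been counted, for random samples, for the ordinary distance [8] and for the distance to the $k$-th nearest neighbor [7, 9]. The latter is a different function, with no averaging. For the k-distance we know of no earlier bound below the size of the Voronoi diagram.

**Contributions.** We show that averaging leaves few critical points, and that well-chosen witnesses lose no topology at all. Call a family of weighted barycenters *lossless* if every sublevel set of its power distance is a deformation retract of the corresponding sublevel set of $d_{P,k}$. The two functions then have the same persistence diagrams.

We consider two models, each with a size parameter $D$.

**(H1)** The points are independent. Each has its own density, supported in $[0,1]^d$ and bounded by $\phi$. Set
$$D=\phi\,n\,k^{d/2-1}.$$

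**(H2)** The points are drawn independently from $\nu=\mu*N(0,\sigma^2I)$, where $\sigma>0$ and $\mu$ is a compactly supported probability measure. All critical points of the density of $\nu$ are nondegenerate, and $k\le m_\nu n$ for a small constant $m_\nu>0$. Set
$$D=\min\{nk^{d/2-1},\,(n/k)^2\}\,\log^d n.$$

The first is the smoothed-analysis model of [10], in which an adversary chooses the densities. The second is the prototypical example of [2], with an added genericity condition. Throughout, constants depend on $d$, and under (H2) also on $\nu$.

**Lossless Theorem.** *Assume (H1) or (H2), and $2d\le k\le n$.*

1. *The expected number of critical points of $d_{P,k}$ is $O(D)$.*
2. *There is a lossless family of expected size $O(D\log(\phi n))$.*
3. *For $0<\varepsilon<1/2$, there is a filtered simplicial complex of expected size $O(D\log(\phi n/\varepsilon))$ whose persistence diagrams, in all degrees, are within bottleneck distance $\varepsilon$ of those of $d_{P,k}$.*

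*Under (H2), read $\phi=1$. The objects in 2 and 3 are built by subdivision, with one convex quadratic program per cube, and the expected number of cubes obeys the same bounds.*

In the plane, under (H1), a weighted alpha complex of expected size $O(\phi n\log(\phi n))$ thus gives the exact diagram for every $k\ge4$. Under (H2) the expected number of balls is subquadratic in every fixed dimension. It is $O(n)$, the budget of [2], once $k\ge\sqrt n\log^{(d+1)/2}n$. It is polylogarithmic when $k/n$ is a small constant.

Theorem 3 shows that, for $k_0\le k\le m_0n$ with suitable constants, the bounds in 1 and 2 have the right dependence on $n$ and $k$, up to logarithms. Theorem 4 shows that randomness is necessary: the worst case needs $\Omega((n/k)\,k^d)$ balls, against roughly $(n/k)\,k^{d/2}$ under (H1). Our constants grow with $d$, so these are results for fixed dimension.

We parametrize the gradient of the k-distance as Minty [11] parametrizes a monotone map. The resulting decomposition of space is essentially Edelsbrunner's mixed complex [12]. Subdividing until a gradient test succeeds follows [13], and bounding the work by an integral follows [14]. Our count starts from a formula of Kac–Rice type, a standard tool for the modes of kernel estimators [15]. The main step bounds this formula by the volume of a mixed complex, so that Voronoi cells never have to be counted.

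**Outline.** Section 2 describes the critical points. Section 3 gives the constructions. Sections 4 and 5 analyze the two models, and Section 6 contains the lower bounds.

## 2 k-Distance and its critical points

For a $k$-subset $J\subseteq P$ with barycenter $\bar c$ and variance $v$, let
$$f_J(x)=\frac1k\sum_{p\in J}\|x-p\|^2=\|x-\bar c\|^2+v.$$
Then $f:=d_{P,k}^2=\min_Jf_J$. For a family $W$ of $k$-subsets, let $f_W=\min_{J\in W}f_J\ge f$.

**Definition 1.** Let $A(x)$ be the convex hull of the barycenters of the subsets that attain the minimum $f(x)$. Define $A_W(x)$ likewise for $f_W$. A point $x$ is *critical* if $x\in A(x)$. More generally, let $N(y)$ be the number of points $x$ with $x-y\in A(x)$.

Adding the inequalities that express minimality at $x$ and at $x'$ gives
$$\langle x-x',b-b'\rangle\ge0\qquad\text{for }b\in A(x),\ b'\in A(x'). \tag{1}$$
The same holds for $A_W$.

**Patterns.** Let $r(x)$ be the distance from $x$ to its $k$-th nearest neighbor. The *pattern* of $x$ is the pair $(I,B)$, where $I$ consists of the points at distance less than $r(x)$ and $B$ of those at distance exactly $r(x)$. Thus $|I|<k\le|I|+|B|$, and $A(x)=s_I+H$, where
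$$s_I=\frac1k\sum_{p\in I}p,\qquad H=\Big\{\frac1k\sum_{p\in B}\theta_pp:\ 0\le\theta_p\le1,\ \sum_{p\in B}\theta_p=k-|I|\Big\}. \tag{2}$$
The point $x$ lies in the flat $E_B$ of points equidistant from $B$, and this flat is orthogonal to $H$.

We assume that any $d+1$ points of $P$ are affinely independent and that no $d+2$ lie on a sphere. This holds almost surely in both models.

**Lemma 1 (Folding).**

*(i) Every $w\in\mathbb R^d$ is the midpoint of exactly one pair $(x,b)$ with $b\in A(x)$. The map $G(w)=(x-b)/2$ is 1-Lipschitz, and its zeros are the critical points.*

*(ii) The function $\Phi(w)=\max_x\big(f(x)-2\|x-w\|^2\big)$ is $C^1$, with $\nabla\Phi=4G$. Moreover $\Phi\ge f$, with equality at critical points.*

*(iii) For all $y$, $N(y)\le Cn^{d+1}$. For all $t>0$,*
$$V(t):=\operatorname{vol}\{w:\|G(w)\|\le t\}=\int_{\|y\|\le t}N(2y)\,dy.$$

*Proof.* The function $f-\|\cdot\|^2$ is concave, with superdifferential $-2A$. So the function maximized in (ii) is strongly concave, with superdifferential $2(2w-x-A(x))$. Its unique maximizer is therefore characterized by $2w-x\in A(x)$. By (1), $\|(x-x')-(b-b')\|\le\|(x-x')+(b-b')\|$. This proves (i). The envelope theorem gives $\nabla\Phi=4(x-w)=4G$. The choice $x=w$ gives $\Phi\ge f$, and this choice is optimal when $G(w)=0$.

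Under the lifting map, patterns correspond to faces of an arrangement of $n$ hyperplanes in $\mathbb R^{d+1}$, so there are $O(n^{d+1})$ of them. Partition the points $w$ according to the pattern of $x$. Within one part, $x-x'$ is orthogonal to $b-b'$, so $G$ preserves distances. It is therefore injective and volume preserving on each part. Summing over the parts gives (iii). ∎

The next lemma is a standard flow argument. It concerns functions built from finitely many $C^1$ *pieces* by taking minima and maxima. A piece is *active* at $x$ if it agrees with its function there.

**Lemma 2 (Retraction).** *Let $X$ be closed and convex, and let $g_0\le g_1$ be two such functions on $X$, where $g_0$ has compact sublevel sets. Suppose that for each $x$ in the closure of $\{g_0<g_1\}$ there is $y\in X$ with $\langle\nabla\psi(x),y-x\rangle<0$ for all active pieces $\psi$ of $g_0$ and $g_1$. Then $\{g_1\le t\}$ is a deformation retract of $\{g_0\le t\}$ for every $t$.*

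*Proof.* Let $K$ be the intersection of that closure with $\{g_0\le t\}$; it is compact. A point $y$ that works at $x$ also works nearby. A finite partition of unity gives a smooth, compactly supported field $\sum_i\chi_i(x)(y_i-x)$. Its forward flow preserves $X$, and near $K$ it decreases both functions at a rate at least $c>0$.

A point with $g_0(x)\le t<g_1(x)$ stays in $K$ until $g_1$ reaches $t$. This happens at a time $\tau(x)\le(g_1(x)-t)/c$. Set $\tau=0$ on $\{g_1\le t\}$. The last bound, and the strict decrease of $g_1$ near $K$, make $\tau$ continuous. Flowing each point for time $\tau(x)$ gives the retraction. ∎

## 3 Lossless witnesses

A witness and its barycenter rule out critical points from the ball that has them as a diameter. They do so for $f$ and $f_W$ at once.

**Lemma 3 (Diametral ball).** *Let $w$ be the midpoint of $(x',b')$, where $b'\in A(x')$, and let $\|x-w\|<\|G(w)\|$. Then*
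$$\langle x-b,\,x-x'\rangle<0\qquad\text{for all }b\in A(x).$$
*If $W$ contains every set of $k$ nearest neighbors of $x'$, the same holds for all $b\in A_W(x)$.*

*Proof.* By (1),
$$\langle x-b,x-x'\rangle\le\langle x-b',x-x'\rangle=\|x-w\|^2-\|G(w)\|^2<0.$$
In the second case $b'\in A_W(x')$, so (1) for $A_W$ gives the same inequality. ∎

**Construction.** Start from the smallest cube $X=[-2^a,2^a]^d$, with $a\ge0$ an integer, that contains $P$. Process a cube with center $w$ and half-diagonal $\delta$ by the first rule that applies.

- **(a)** If $\|G(w)\|>\delta$, add to $W$ every set of $k$ nearest neighbors of the witness $w+G(w)$.
- **(b)** Call $p\in P$ *undecided* if $\big|\|p-w\|-r(w)\big|\le3\delta$. If at most $d+1$ points are undecided, add every $k$-subset formed by the points at distance less than $r(w)-3\delta$ from $w$ together with some undecided points.
- **(c)** Otherwise split the cube into $2^d$ equal cubes and process each.

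Each leaf contributes at most $2^{d+1}$ subsets. The witness $w+G(w)$ is the $x$-part of a minimizer, over $(x,\tau)\in\mathbb R^{d+1}$, of
$$2\|x-w\|^2-\|x\|^2-\tau+\frac1k\sum_{p\in P}\max\{0,\ \tau+2\langle x,p\rangle-\|p\|^2\}.$$
This is a convex quadratic program, and its value is $-\Phi(w)$.

**Proposition 1.** *The construction terminates, and $W$ is lossless.*

*Proof.* By general position and compactness of $X$, at most $d+1$ points are undecided once $\delta$ is small enough. So the construction terminates.

Since $r$ is 1-Lipschitz, a leaf of type (b) contributes every set of $k$ nearest neighbors of every point within $3\delta/2$ of its center. Hence $f_W=f$ on a neighborhood of that leaf. On a leaf of type (a), Lemma 3 gives a direction that decreases all active pieces of $f$ and $f_W$. Outside $X$, the direction toward the nearest point of $X$ does the same, since all barycenters lie in $X$. Now apply Lemma 2 on $\mathbb R^d$. ∎

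**Size.** The next two propositions assume the following, for some $\Lambda\ge2$ and $D\ge1$.

**(S)** The points are independent, their densities are bounded by $\Lambda$, each satisfies $\mathbb E\|p\|\le\Lambda$, and $\mathbb E\,V(t)\le Dt^d$ for all $t>0$.

**Proposition 2.** *Under (S), the expected number of cubes, and hence $\mathbb E|W|$, is $O(D\log(\Lambda n))$.*

*Proof.* For $l\in\mathbb Z$, let $M_l$ count the split cubes of side $2^l$. Rule (a) fails for such a cube, so the cube lies in $\{\|G\|\le2\delta\}$. Comparing volumes gives $\mathbb EM_l\le CD$. By Lemma 1(iii), also $M_l\le Cn^{d+1}$ always. It therefore suffices to prove
$$\mathbb P(M_l>0)\le(C\Lambda n)^{d+2}\,2^{-c|l|}, \tag{3}$$
for then the levels with $|l|>C'\log(\Lambda n)$ contribute $O(1)$ in total.

For $l\ge2$, a cube of side $2^l$ exists only if some point has norm above $2^{l-2}$. Markov's inequality gives (3).

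For $l<0$, put $T=2^{\gamma|l|}$ with a small $\gamma>0$. Except with probability $n\Lambda/T$, all points lie in $[-T,T]^d$. A split cube then has $d+2$ undecided points. Column operations show that the determinant with rows $(1,\,p/T,\,\|p/T\|^2)$, taken over these points, is $O(2^l)$. The determinant is a fixed nonzero polynomial of degree $d+2$. On a fixed cube, the set where it is at most $u$ in absolute value has volume $O(u^{1/(d+2)})$ [17]. For given indices, the probability is thus at most
$$C\Lambda^{d+2}T^{d(d+2)}2^{l/(d+2)}.$$
A union bound, with $\gamma$ small enough, gives (3). ∎

**A small complex.** For $d\ge3$, the regular triangulation of $W$ may be much larger than $W$. A variant of the construction controls the number of simplices, at the cost of an error that enters the size only logarithmically.

**Proposition 3.** *Under (S), for $0<\varepsilon<1/2$, subdivision gives a filtered complex of expected size $O(D\log(\Lambda n/\varepsilon))$ whose diagrams are within $2\varepsilon$ of those of $d_{P,k}$.*

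*Proof.* Put $\kappa=1/100$ and $h(w)=\max\{\|G(w)\|,\varepsilon\}$, a 1-Lipschitz function. Starting from $X$, split a cube whenever $\delta>\kappa h(w)$. A split cube has $\delta>\kappa\varepsilon$ and lies in $\{\|G\|\le101\delta\}$. The count in Proposition 2, using (3) only for $l\ge2$, gives $O(D\log(\Lambda n/\varepsilon))$ cubes in expectation.

Let $w_i$ be the centers of the leaves. A leaf other than the root has $\kappa h(w_i)/3\le\delta\le\kappa h(w_i)$. Every $w\in X$ is within $2\kappa h(w)$ of some center. Define
$$\psi_i(w)=\Phi(w_i)+4\langle G(w_i),w-w_i\rangle+4\|w-w_i\|^2,\qquad\psi=\min_i\psi_i.$$
Since $\nabla\Phi$ is 4-Lipschitz,
$$2\|w-w_i\|^2\le\psi_i(w)-\Phi(w)\le6\|w-w_i\|^2.$$
Hence $0\le\psi-\Phi\le24\kappa^2h^2$ on $X$. If $\psi_i$ is active at $w\in X$, it follows that
$$\|w-w_i\|\le4\kappa h(w),\qquad\|\nabla\psi_i(w)-4G(w)\|\le48\kappa h(w). \tag{4}$$

The sets $\{w\in X:\psi_i(w)=\psi(w)\le t\}$ are compact and convex. Their nerves form a filtration with the persistent homology of $\psi$ on $X$ [18]. By (4), if two of these sets meet, their leaves have comparable sizes and lie within a bounded multiple of that size from each other. So each set meets $O(1)$ others, and the nerve has $O(1)$ simplices per leaf.

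It remains to compare $\psi$ with $f$. Moving a point straight to its projection on $X$ does not increase $f$, so we may restrict $f$ to $X$. Apply Lemma 2 on $X$ to the two pairs
$$f\le\max\{f,\Phi-\varepsilon^2\}\qquad\text{and}\qquad\Phi\le\max\{\Phi,\psi-\varepsilon^2\},$$
with $y=w-G(w)\in\operatorname{conv}P$. For the first pair, the relevant points have $G(w)\neq0$ by Lemma 1(ii), and Lemma 3 applies with $x=w$. For the second pair, they have $\|G(w)\|>\varepsilon$, and (4) applies.

The two maxima are within $\varepsilon^2$ of $\Phi$ and $\psi$, respectively. So the persistence modules of $f$ and $\psi$ are $2\varepsilon^2$-interleaved. Take square roots of the filtration values and apply stability [20]. ∎

## 4 Counting critical points

We use the following inequality of Bobkov and Chistyakov [16]. If independent random vectors in $\mathbb R^d$ have densities bounded by $M_1,\dots,M_q$, then their sum has a density bounded by
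$$e^{d/2}\Big(\sum_iM_i^{-2/d}\Big)^{-d/2}. \tag{5}$$

Let $A^{(i)}$ denote the map $A$ for the cloud $P\setminus\{p_i\}$ and the parameter $k-1$. For a Borel set $S$, let $N_S(y)$ count the points $x\in S$ with $x-y\in A(x)$.

**Proposition 4 (Counting by volume).** *Let $p_1,\dots,p_n$ be independent, with densities $\rho_i\le\Lambda$, and let $2d\le k\le n$. For every $y$ and $S$,*
$$\mathbb E\,N_S(y)\le2(2e)^{d/2}\Lambda\,k^{d/2-1}\sum_{i=1}^n\mathbb E\operatorname{vol}\{x+b:\ x\in S,\ b\in A^{(i)}(x)\}.$$

*Proof.* Call a pair of disjoint index sets $(I,B)$ *admissible* if

- $|B|=1$ and $|I|=k-1$, or
- $2\le|B|\le d+1$ and $|I|<k<|I|+|B|$.

In both cases $|I|\ge k-d\ge k/2$. With $j=|B|-1$, the polytope $H$ of (2) has dimension $j$, and $E_B$ has dimension $d-j$. Zero-dimensional volume means counting measure.

For $x\in E_B$, let $U_x$ be the closed ball centered at $x$ whose boundary contains the points of $B$. Let $\mathcal E(I,B)$ be the event that some $x\in E_B\cap S$ satisfies three conditions: $x-y\in s_I+H$; the points of $I$ lie in $U_x$; and the points outside $I\cup B$ avoid the interior of $U_x$.

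By orthogonality, there is at most one such $x$. Every point counted by $N_S(y)$ arises in this way. Indeed, either its pattern is admissible, or $|I|+|B|=k$, in which case we move all but one index of $B$ into $I$. Therefore
$$\mathbb EN_S(y)\le\sum_{(I,B)}\mathbb P(\mathcal E(I,B)).$$

*An exact formula.* Condition on the points of $B$, and put $\pi_l(x)=\int_{U_x}\rho_l$. Let $q_x(s)$ be $k^d$ times the convolution of the functions $\rho_i\mathbf 1_{U_x}$, $i\in I$, evaluated at $ks$.

The map $(x,z)\mapsto x-y-z$ is an isometry from $E_B\times\operatorname{aff}H$ onto $\mathbb R^d$. So the value of $s_I$ determines $x$, and with it the ball $U_x$. In the integral over the points of $I$, replace one variable by $s_I$ and integrate out the others. This gives
$$\mathbb P(\mathcal E(I,B)\mid B)=\int_{E_B\cap S}\int_Hq_x(x-y-z)\prod_{l\notin I\cup B}(1-\pi_l(x))\,dz\,dx. \tag{6}$$

*Deleting one point.* Conditioned on lying in $U_x$, the point $p_i$ has density at most $\Lambda/\pi_i$. By (5) and the convexity of $u\mapsto u^{-d/2}$,
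$$q_x\le k^de^{d/2}\Lambda\Big(\sum_{i\in I}\pi_i^{2/d}\Big)^{-d/2}\prod_{l\in I}\pi_l\ \le\ \frac{k^de^{d/2}\Lambda}{|I|^{d/2+1}}\sum_{i\in I}\ \prod_{l\in I\setminus i}\pi_l.$$
The final bound is trivial if some $\pi_i$ vanishes or if $|I|=1$. Otherwise $q_x$ is continuous, so the bound holds at every point. The coefficient of the last sum is at most $2(2e)^{d/2}\Lambda k^{d/2-1}$.

Now observe that
$$\prod_{l\in I\setminus i}\pi_l(x)\prod_{l\notin I\cup B}(1-\pi_l(x))$$
is the conditional probability that $x$ has pattern $(I\setminus i,B)$ for the cloud $P\setminus\{p_i\}$ and the parameter $k-1$. Let $F\subseteq E_B$ be the set of points of $S$ with this pattern. By Fubini's theorem, the term indexed by $(I,B,i)$ contributes the coefficient times
$$\mathbb E\big[\operatorname{vol}_{d-j}(F)\operatorname{vol}_j(H)\big].$$

*Summing volumes.* On $F$, the set $A^{(i)}(x)$ is a fixed translate of $\frac k{k-1}H$, orthogonal to $E_B$. Hence
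$$\operatorname{vol}_{d-j}(F)\operatorname{vol}_j(H)\le\operatorname{vol}\{x+b:\ x\in F,\ b\in A^{(i)}(x)\}.$$
For fixed $i$, different pairs $(I,B)$ give disjoint sets $F$. By Lemma 1(i), the sum $x+b$ determines $x$. So the sets on the right are disjoint as well, and adding their volumes completes the proof. ∎

**Theorem 1 (Smoothed bound).** *Under (H1), for $2d\le k\le n$ and every $y$,*
$$\mathbb E\,N(y)\le2(8e)^{d/2}\,\phi\,n\,k^{d/2-1}.$$

*Proof.* All barycenters lie in $[0,1]^d$, so $N(y)=N_S(y)$ for $S=y+[0,1]^d$. Each set in Proposition 4 lies in $y+[0,2]^d$, and so has volume at most $2^d$. ∎

## 5 Gaussian noise

Assume (H2). Let $\rho$ be the density of $\nu$, and let $\mu$ be supported in the ball $\mathrm B(0,R)$.

The Morse condition is generic in the following sense. Reweighting $\mu$ by $e^{\langle a,\cdot\rangle}$ replaces $\rho(x)$ by a multiple of $e^{\langle a,x\rangle}\rho(x+\sigma^2a)$. By Sard's theorem applied to $\nabla\log\rho$, this is a Morse function for almost every $a$.

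Write
$$m=k/n,\qquad\lambda=m^{1/d},\qquad L=\log n,\qquad\eta=\sqrt{L/k}.$$
Let $\beta(x,r)$ be the barycenter of $\nu$ restricted to $\mathrm B(x,r)$. Let $\bar r(x)$ be the radius at which this ball has mass $m$, and put $\bar\beta(x)=\beta(x,\bar r(x))$.

**Lemma 4 (Drift).** *There is a constant $R_1\ge R+2$ such that the following hold for all small enough $m$.*

*(i) There is a nonempty set $Z\subset\mathrm B(0,R+1)$ of $O(1)$ points such that, for $\|x\|\le R_1$ and $r\le2\bar r(x)$,*
$$\bar r(x)\asymp\lambda,\qquad\|\bar\beta(x)-x\|\asymp\lambda^2\operatorname{dist}(x,Z),\qquad\|\beta(x,r)-\bar\beta(x)\|\le C\lambda|r-\bar r(x)|.$$

*(ii) If $\|x\|\ge R_1$ and $\nu(\mathrm B(x,r))\le1/2$, then $\|\beta(x,r)-x\|\ge c\,r\min\{r,1\}$.*

*Proof.* (i) With integrals over the unit ball, Taylor's formula gives
$$\beta(x,r)-x=r\,\frac{\int\xi\,\rho(x+r\xi)\,d\xi}{\int\rho(x+r\xi)\,d\xi}=r^2F(x,r).$$
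Here $F$ is smooth, and $F(x,0)=\nabla\log\rho(x)/(d+2)$. The radius $\bar r$ solves $\bar r\,\big(\int\rho(x+\bar r\xi)\,d\xi\big)^{1/d}=\lambda$. By the implicit function theorem it is smooth in $(x,\lambda)$, and $\bar r\asymp\lambda$. The third estimate follows by differentiating $r^2F$ in $r$.

As $\lambda\to0$, the map $F(x,\bar r(x))$ converges to $F(x,0)$ in $C^1$ on $\mathrm B(0,R_1)$. The zeros of the limit lie in $\mathrm B(0,R)$ and are nondegenerate, hence finite in number. For small $\lambda$, the map therefore has exactly one zero near each of them and no others. Its norm is comparable to the distance to this set $Z$ of zeros. The set is nonempty because $\rho$ has a maximum.

(ii) Let $u=-x/\|x\|$. The restriction of $\nu$ to the ball is a mixture of restrictions of Gaussians $N(z,\sigma^2I)$ with $\|z\|\le R$. It suffices to bound the mean of $\tau=\langle p-x,u\rangle$ from below for each of them.

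Put $a=\langle z-x,u\rangle\ge\|x\|-R$. The mass condition gives $r\le\|x\|+C$. So $a\ge\max\{1,r/2\}$ if $R_1$ is large. The density of $\tau$ on $[-r,r]$ is proportional to $e^{-(\tau-a)^2/2\sigma^2}\gamma(\tau)$, where $\gamma(\tau)$ is the Gaussian mass of a cross-section of the ball. The function $\gamma$ is even, and comparable to $\min\{\sqrt{r^2-\tau^2},1\}^{d-1}$.

On $[-r/2,r/2]$ the density is therefore within a constant factor of an increasing function. Hence $\mathbb P(|\tau|\ge c'r)\ge1/2$ for a small constant $c'$. Pairing $\tau$ with $-\tau$ gives
$$\mathbb E\tau=\mathbb E\big[|\tau|\tanh(a|\tau|/\sigma^2)\big]\ge c\,r\min\{r,1\}.\qquad∎$$

Call an event *negligible* if its probability is $O(n^{-K})$, where $K$ is a large constant depending on $d$. By Lemma 1(iii), a negligible event contributes $O(1)$ to $\mathbb EN(y)$ and $O(t^d)$ to $\mathbb EV(t)$.

**Lemma 5 (Concentration).** *Suppose that $\eta$ is small enough. Outside a negligible event, all $x$ and all $b\in A(x)$ satisfy*
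$$|\nu(\mathrm B(x,r(x)))-m|\le C\eta m,\qquad\|b-\beta(x,r(x))\|\le C\eta\,r(x).$$

*Proof.* Let $\nu_P$ be the empirical measure. We use the relative Vapnik–Chervonenkis inequality [19, Theorem 5.1]. Outside a negligible event, it gives
$$|\nu_P(E)-\nu(E)|\le C\big(\sqrt{\nu(E)L/n}+L/n\big)$$
for all intersections $E$ of a ball and a halfspace.

The closed ball $\mathrm B(x,r(x))$ contains between $k$ and $k+d$ points, which proves the first claim. On its intersection with any halfspace, the two measures then differ by $O(\eta m)$. Integrating over parallel halfspaces shows that their first moments about $x$, over the ball, differ by $O(\eta m\,r(x))$. Normalizing, and discarding at most $d$ points, proves the second claim. ∎

**Theorem 2 (Gaussian bound).** *Under (H2), for $k\ge2d$, we have $\mathbb EN(0)=O(D)$, and $\mathbb EV(t)=O(Dt^d)$ for all $t>0$.*

*Proof.* Note that $(n/k)^2=\lambda^{-2d}$ and $nk^{d/2-1}=\lambda^{-2d}(k\lambda^2)^{d/2}$.

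Outside a negligible event, $P\subset\mathrm B(0,C\sqrt L)$. Proposition 4, with $S=\mathrm B(y,C\sqrt L)$, gives
$$\mathbb EN(y)\le Cnk^{d/2-1}L^{d/2}\qquad\text{for all }y.$$
With Lemma 1(iii), this proves the theorem when $k\lambda^2\le C_1L$, for any fixed $C_1$.

Assume now that $k\lambda^2>C_1L$, that is, $\eta<\lambda/\sqrt{C_1}$, with $C_1$ large. We work outside the negligible events above. Let $b\in A(x)$.

Suppose first that $\|x\|\ge R_1$. Since $\rho$ is bounded, $r(x)\ge c\lambda$. The drift in Lemma 4(ii) is thus at least $c\lambda r(x)$, which is more than twice the error in Lemma 5. So $\|x-b\|\ge2c_0\lambda^2$, where $c_0>0$ does not depend on $C_1$. We may assume that $\eta\lambda<c_0\lambda^2$.

If instead $\|x\|\le R_1$, then $r(x)=\bar r(x)(1+O(\eta))$, and the two lemmas give
$$\|b-\bar\beta(x)\|\le C\eta\lambda. \tag{7}$$

Consequently, if $\|x-b\|\le2t$ with $t<c_0\lambda^2$, then $x$ belongs to the deterministic set
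$$S_t=\{x:\ \|x\|\le R_1,\ \|x-\bar\beta(x)\|\le2t+C\eta\lambda\}.$$
By Lemma 4(i), $S_t$ lies within distance $C(t+\eta\lambda)/\lambda^2$ of $Z$. We distinguish three ranges of $t$.

*Range $t\ge c_0\lambda^2$.* A point with $\|G\|\le t$ is within $t$ of $\operatorname{conv}P$. Hence
$$V(t)\le C(\sqrt L+t)^d\le C\lambda^{-2d}L^{d/2}t^d.$$

*Range $\eta\lambda\le t<c_0\lambda^2$.* Such a point is within $t$ of $S_t$. Hence $V(t)\le C\lambda^{-2d}t^d$.

*Range $t<\eta\lambda$.* For $\|y\|\le2\eta\lambda$, we have $N(y)=N_S(y)$ with $S=S_{\eta\lambda}$. Since $(k-1)/(n-1)=m(1+O(\eta))$, inequality (7) also holds for $A^{(i)}$ outside a negligible event. For $x\in S$ and $b\in A^{(i)}(x)$, we then have $x+b=2x+O(\eta\lambda)$. This point lies within $C\eta/\lambda$ of $2Z$.

Each expected volume in Proposition 4 is therefore $O((\eta/\lambda)^d)$. The negligible event does not affect this, by the Cauchy–Schwarz inequality, because the volume never exceeds $C(1+\max_{p\in P}\|p\|)^d$. Thus
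$$\mathbb EN(y)\le Cnk^{d/2-1}(\eta/\lambda)^d=C\lambda^{-2d}L^{d/2}.$$
This includes $y=0$, and Lemma 1(iii) bounds $\mathbb EV(t)$. ∎

**Proof of the Lossless Theorem.** Part 1 is contained in Theorems 1 and 2. These theorems and Lemma 1(iii) also establish (S), with $\Lambda=O(\phi)$ and a constant multiple of $D$. Propositions 1 and 2 give part 2. Proposition 3, applied with $\varepsilon/2$, gives part 3. ∎

## 6 Lower bounds

Each strict local minimum of $d_{P,k}$ starts a bar in degree zero. A union of $q$ growing balls has at most $q$ such bars. So the number of strict local minima is a lower bound on the number of sites of *any* power distance with the same diagram, whether or not its sites are barycenters.

**Theorem 3 (Random input).** *There are constants $c,k_0,m_0>0$ such that, for $k_0\le k\le m_0n$, the expected number of strict local minima is at least*

- *$c\,nk^{d/2-1}$ for independent uniform points in $[0,1]^d$;*
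- *$c\min\{nk^{d/2-1},(n/k)^2\}$ under (H2).*

*Proof.* We first record a uniform local limit estimate. Let $\xi_1,\dots,\xi_{k-1}$ be independent and identically distributed in the unit ball, with density between $1/2$ and $2$ times the uniform one. Their characteristic function $\chi$ is bounded in $L^2$. It satisfies $|\chi|\le(1+|\chi_0|)/2$, where $\chi_0$ is the characteristic function of the uniform law. Hence $|\chi(\zeta)|\le e^{-c\min\{\|\zeta\|^2,1\}}$.

By Fourier inversion, the density of the centered sum divided by $\sqrt{k-1}$ differs by $o(1)$ from the Gaussian density with the same covariance, uniformly over these laws. So, if $\|\mathbb E\xi_1\|\le C/\sqrt k$ and $k\ge k_0$, the density of $\sum_i\xi_i$ at any unit vector is at least $ck^{-d/2}$.

Now apply (6) with $y=0$ and $|B|=1$. The formula is unchanged if we require that no other point lie on the boundary of $U_x$. The events then describe distinct strict local minima. Sum over $(I,B)$ and exchange the order of integration. For fixed $x$, the measure
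$$n\binom{n-1}{k-1}\pi^{k-1}(1-\pi)^{n-k}\rho(p)\,dp$$
is the law of the $k$-th nearest neighbor $p$ of $x$. Here $\rho$ is the sampling density, and $\pi$ is the mass of $\mathrm B(x,\|p-x\|)$. The expected number of strict local minima in $S$ is therefore at least
$$\int_S\mathbb E\Big[\Big(\frac kr\Big)^d\,g_{x,r}\Big(\frac{x-p}r\Big)\Big]\,dx,\qquad r=\|p-x\|. \tag{8}$$
In this formula $g_{x,r}$ is the density of $\sum_{i<k}\xi_i$, where the points $x+r\xi_i$ are independent samples conditioned to lie in $\mathrm B(x,r)$.

In the uniform case take $S=[1/4,3/4]^d$. Under (H2), take a ball of radius $\min\{1,1/(\lambda\sqrt k)\}$ around a point of $Z$.

The mass $\pi$ has the Beta$(k,n+1-k)$ law. With probability at least $1/2$ it equals $m(1+O(k^{-1/2}))$, and then $r=\bar r(x)(1+O(k^{-1/2}))\asymp\lambda$. For small $m_0$, the law of $\xi_1$ satisfies the density condition above. Its mean is zero in the uniform case, and $O(k^{-1/2})$ under (H2) by Lemma 4(i). Hence (8) is at least $c\,k^{d/2}\lambda^{-d}\operatorname{vol}S$, which gives both bounds. ∎

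**Theorem 4 (Worst case).** *For $\max\{d,2\}\le k\le n/2$, there are $n$ points in $\mathbb R^d$ such that one sublevel set of $d_{P,k}$ has at least $\lfloor n/2k\rfloor(k/d)^d$ components.*

*Proof.* We first treat $n=2k$. Write $k=k_1+\dots+k_d$ with each $k_a\ge\lfloor k/d\rfloor$, and choose $\Delta$ with $\tanh(\Delta/2)=1/k$.

For each axis $a$, let $\theta_1<\dots<\theta_{k_a}$ be the arithmetic progression of step $\Delta$ centered at zero. Put $t_i=\sinh\theta_i$ and $s_i=\cosh\theta_i$, so that
$$t_{i+1}-t_i=(s_i+s_{i+1})/k.$$
Place the two points $p_i^\pm=(t_i\pm s_i)e_a$ on that axis. Then
$$\|x-p_i^\pm\|^2-\|x\|^2-1=2(t_i\pm s_i)(t_i-x_a).$$
One of these two numbers is nonnegative and the other is nonpositive. So the nearer points of the $k$ pairs form a set of $k$ nearest neighbors of $x$. It follows that $f(x)=1+\sum_aF_a(x_a)$, where
$$F_a(u)=u^2+\frac2k\sum_i\big(t_i(t_i-u)-s_i|t_i-u|\big).$$

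The points $t_i$ cut the line into intervals numbered $0,\dots,k_a$. Since $\sum_it_i=0$, on the $i$-th interval $F_a$ equals $(u-u_i)^2$ plus a constant, where
$$u_i=\frac1k\Big(\sum_{l\le i}s_l-\sum_{l>i}s_l\Big).$$
The midpoints $(u_{i-1}+u_i)/2$ are symmetric about zero and have the same increments as the $t_i$. So they are the $t_i$. Each $u_i$ thus lies inside its own interval, and by continuity all the constants agree. Hence $f$ attains its minimum at exactly $\prod_a(k_a+1)\ge(k/d)^d$ points.

For general $n$, take $\lfloor n/2k\rfloor$ distant copies of this configuration. Place the remaining points far from the copies and from each other. ∎

These components survive, at a slightly higher level, any small enough perturbation into general position. In the plane the bound $\Omega(nk)$ is tight, because the order-$k$ Voronoi diagram has size $O(k(n-k))$ [21].

## References

[1] F. Chazal, D. Cohen-Steiner, Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.*, 2011.

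[2] L. Guibas, Q. Mérigot, D. Morozov. Witnessed k-distance. arXiv:1102.4972.

[3] M. Buchet, F. Chazal, S. Oudot, D. Sheehy. Efficient and robust persistent homology for measures. arXiv:1306.0039.

[4] C. Brécheteau, C. Levrard. The k-PDTM: a coreset for robust geometric inference. arXiv:1801.10346.

[5] S. Har-Peled, N. Kumar. Down the rabbit hole: robust proximity search and density estimation in sublinear space. *FOCS*, 2012.

[6] Q. Mérigot. Lower bounds for k-distance approximation. arXiv:1303.5388.

[7] H. Edelsbrunner, A. Nikitenko. Poisson–Delaunay mosaics of order k. arXiv:1709.09380.

[8] O. Bobrowski, R. Adler. Distance functions, critical points, and the topology of random Čech complexes. arXiv:1107.4775.

[9] Y. Reani, O. Bobrowski. Morse theory for the k-NN distance function. arXiv:2403.12792.

[10] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

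[11] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

[12] H. Edelsbrunner. Deformable smooth surface design. *Discrete Comput. Geom.*, 1999.

[13] S. Plantinga, G. Vegter. Isotopic approximation of implicit curves and surfaces. *Symposium on Geometry Processing*, 2004.

[14] M. Burr, F. Krahmer, C. Yap. Continuous amortization: a non-probabilistic adaptive analysis technique. *ECCC*, 2009.

[15] V. Konakov, E. Mammen. The shape of kernel density estimates in higher dimensions. *Math. Methods Statist.*, 1997.

[16] S. Bobkov, G. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 2014.

[17] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[18] U. Bauer, M. Kerber, F. Roll, A. Rolle. A unified view on the functorial nerve theorem and its variations. *Expo. Math.*, 2023.

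[19] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[20] F. Chazal, D. Cohen-Steiner, M. Glisse, L. Guibas, S. Oudot. Proximity of persistence modules and their diagrams. *SoCG*, 2009.

[21] D. T. Lee. On k-nearest neighbor Voronoi diagrams in the plane. *IEEE Trans. Comput.*, 1982.
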